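\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Regret Bound for\\ Nonstationary Distance Metric Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A metric learned from pairwise comparisons has to be revised when the notion of similarity behind those comparisons drifts. Greenewald, Kelley and Hero introduced the COMID-SADL algorithm for this task and bounded its dynamic regret on all time intervals at once. We give a short, self-contained proof of their theorem, with smaller constants. The usual proof arranges an interval into two geometric sequences of dyadic pieces. We instead charge each round according to its distance from the ends of the interval, which reduces the estimate to $\sum_{k\le m}k^{-1/2}\le2\sqrt m$. The whole argument, including the analysis of the mirror descent learners, quotes no regret bound and no covering lemma.
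\end{abstract}

\section{Introduction}

Nearest neighbor rules and clustering methods are only as good as the distance they are given. Metric learning fits that distance to pairs of points labeled similar or dissimilar. When the labels come from a changing source, an online learner needs large steps to follow fast changes and small steps to be accurate in quiet periods, and it does not know in advance which it will face.

The COMID-SADL algorithm of Greenewald, Kelley and Hero \cite{gkh} runs composite objective mirror descent (COMID) at all dyadic time scales and chooses among the runs by multiplicative weights. Their main theorem bounds its expected regret on every interval $I=[q,s]$, against any sequence of metrics of path length $\gamma$ on $I$, by
\begin{equation}\label{eq:original}
\frac{4}{\sqrt2-1}\,C(1+\gamma)\sqrt{|I|}+40\log(s+1)\sqrt{|I|}.
\end{equation}
They derive it from a general theorem for arbitrary base learners, with constants $8$ and $40$.

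This paper proves both theorems with constants $4$ and $20$. The argument has two parts. First, the factors by which the weights have grown have mean exactly one, so none exceeds the number of learners. This makes the regret on a dyadic interval $J$ at most $A/\sqrt{|J|}$ per round on average, where $A=O(1+\gamma+\log s)$. Second, a round at distance $d$ from the complement of $I$ lies in a dyadic subinterval of $I$ longer than $d/2$. It can therefore be charged $A\sqrt{2/d}$, and these charges add up to at most $4A\sqrt{|I|}$.

We work in the setting of the proof in \cite{gkh}: the parameters are bounded, and one loss, scaled to $[0,1]$, is used both in the weights and in the regret. The statement in the main text of \cite{gkh} does not spell this out. Section~\ref{sec:example} shows that \eqref{eq:original} can fail if the two losses differ or if the scaling is ignored.

\subsection{Related Work}

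The closest work is the Strongly Adaptive Online Learner of Daniely, Gonen and Shalev-Shwartz \cite{dgs}, from which COMID-SADL takes its intervals and weights. The proof in \cite{gkh} follows theirs, and it is the simplest we know for this algorithm. It bounds an expected potential by induction and deduces a bound on dyadic intervals by Jensen's inequality. It then quotes a lemma of \cite{dgs} that partitions any interval into a geometrically increasing and a geometrically decreasing sequence, and sums over each sequence. For the base learners it quotes a theorem of Hall and Willett \cite{hw}. The sequel \cite{gkoh} states \eqref{eq:original} for a modified algorithm.

We keep the split of the regret into a weighting term and a base learner term. The main simplification is that the partition lemma is no longer needed: we never order the pieces, count them, or compare their lengths with each other. In addition, one deterministic identity replaces the potential induction and Jensen's inequality, and a direct computation replaces the appeal to \cite{hw}.

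Several ingredients are borrowed. The cancellation in the weights appears in \cite{dgs,gkh,gsv} and goes back to Blum and Mansour \cite{bm}. The use of $\log(1+x)\ge x-x^2$ is from Cesa-Bianchi, Mansour and Stoltz \cite{cms}. Lemma~\ref{lem:comid} is the standard mirror descent computation \cite{zinkevich,comid,hw} at a constant step size. Comparing a maximal dyadic interval with its distance to the boundary is the idea of the Whitney decomposition \cite{whitney}, although we have not seen it used for interval regret. Panigrahy and Popat \cite{pp} bound the same kind of sum of square roots by a case analysis.

Sharper rates are known for other algorithms. Jun et al.\ \cite{jun} reduce the logarithm to its square root by coin betting. Zhang, Lu and Yang \cite{zly} and Cutkosky \cite{cutkosky} obtain square root dependence on the path length on every interval; see \cite{wzz,jeqz} for recent developments. These results use more elaborate learners and do not imply a bound for COMID-SADL.

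Sections~\ref{sec:problem}--\ref{sec:sadl} describe the problem and the algorithm, and Section~\ref{sec:regret} states the theorem. Section~\ref{sec:example} examines its hypotheses and Section~\ref{sec:conclusion} concludes. The complete proof is in Sections~\ref{sec:general}--\ref{sec:final}.

\section{Problem Formulation}\label{sec:problem}

In round $t=1,\dots,T$ the learner outputs a parameter $\theta=(\mathbf M,\mu)$, consisting of a Mahalanobis matrix $\mathbf M\succeq0$ and a threshold $\mu\ge1$. It then sees points $\mathbf x_t,\mathbf z_t\in\mathbb R^n$ and a label $y_t\in\{\pm1\}$. With $\mathbf u_t=\mathbf x_t-\mathbf z_t$, its loss is
\[
f_t(\theta)=\ell_t(\theta)+\rho\,r(\mathbf M),\qquad
\ell_t(\theta)=\ell\big(y_t(\mu-\mathbf u_t^{T}\mathbf M\mathbf u_t)\big).
\]
Here $\ell:\mathbb R\to[0,\infty)$ is convex, $\rho\ge0$, and $r$ is a norm, such as the nuclear or elementwise L1 norm.

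As in the analysis of \cite{gkh}, the data are bounded, and estimates and comparators lie in a compact convex set $\Theta$. We fix $c>0$ such that $0\le f_t\le c$ on $\Theta$ for all $t$. Parameters are measured in any norm with $\|(\mathbf M,0)\|=\|\mathbf M\|$. Intervals are sets of consecutive integers, and logarithms are natural.

\section{Composite Objective Mirror Descent Update}\label{sec:comid}

Let $\psi$ be continuously differentiable and $\sigma$-strongly convex on $\Theta$, with Bregman divergence $B_\psi(a,b)=\psi(a)-\psi(b)-\langle\nabla\psi(b),a-b\rangle$. Given a subgradient $g_t$ of $\ell_t$ at $\hat\theta_t$, COMID \cite{comid,ks} with step size $\alpha$ sets
\begin{equation}\label{eq:comid}
\hat\theta_{t+1}=\arg\min_{\theta\in\Theta}\big\{\alpha h_t(\theta)+B_\psi(\theta,\hat\theta_t)\big\},
\qquad h_t(\theta)=\langle g_t,\theta\rangle+\rho\,r(\mathbf M).
\end{equation}
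For a product set $\Theta$ and separable $\psi$, this splits into the updates of $\mathbf M$ and $\mu$ used in \cite{gkh}.

By boundedness there are constants $G$ and $D$, independent of $T$, such that on $\Theta$
\begin{equation}\label{eq:constants}
h_t\text{ is $G$-Lipschitz},\qquad
B_\psi(\cdot,b)\text{ is $D$-Lipschitz},\qquad
\tfrac\sigma2\|a-b\|^2\le B_\psi(a,b)\le D.
\end{equation}
In the notation of \cite{gkh}, one can take $D=\max\{D_{max},4\phi_{max}\}$.

\section{COMID-SADL}\label{sec:sadl}

A \emph{dyadic interval} is a set $[k2^j,(k+1)2^j-1]$ with integers $j,k\ge0$. Any two are nested or disjoint. Let $\mathcal I$ consist of those that do not contain $0$.

Each $J\in\mathcal I$ has its own learner, which runs \eqref{eq:comid} during $J$ with step size $\eta_0/\sqrt{|J|}$ and outputs $\theta_t(J)$. In \cite{gkh}, a learner with $|J|>1$ starts from the last estimate of the learner one scale shorter. Our proof allows any starting points in $\Theta$.

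Learner $J$ begins with weight $\eta_J=\min\{1/2,|J|^{-1/2}\}$. In round $t$, COMID-SADL draws an interval $J\ni t$ with probability proportional to its weight $w_t(J)$ and outputs $\hat\theta_t=\theta_t(J)$. Then, for all $J\ni t$, it computes
\begin{equation}\label{eq:weights}
\bar f_t=\frac{\sum_{K\ni t}w_t(K)f_t(\theta_t(K))}{\sum_{K\ni t}w_t(K)},\quad
r_t(J)=\frac{\bar f_t-f_t(\theta_t(J))}{c},\quad
w_{t+1}(J)=w_t(J)\big(1+\eta_Jr_t(J)\big).
\end{equation}
Losses are also clipped at $c$ in \cite{gkh}. For the regret theorem, there as here, $c$ is large enough that clipping has no effect. For a given data sequence, the learners and weights do not depend on the draws, and $E[f_t(\hat\theta_t)]=\bar f_t$.

\section{Strongly Adaptive Dynamic Regret}\label{sec:regret}

For a comparator sequence $\mathbf w=\{\theta_t\}$ and an interval $I=[q,s]$, the dynamic regret and the path length are
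\[
R_{\mathbf w}(I)=\sum_{t\in I}\big(f_t(\hat\theta_t)-f_t(\theta_t)\big),\qquad
\gamma_{\mathbf w}(I)=\sum_{q\le t<s}\|\theta_{t+1}-\theta_t\|.
\]

\begin{theorem}[Strongly Adaptive Dynamic Regret]\label{thm:main}
Let $C=D/\eta_0+\eta_0G^2/(2\sigma)$. For all sequences $\mathbf w$ in $\Theta$ and all intervals $I=[q,s]\subseteq[1,T]$ simultaneously, COMID-SADL satisfies
\[
E[R_{\mathbf w}(I)]\le4C\big(1+\gamma_{\mathbf w}(I)\big)\sqrt{|I|}+20\,c\log(s+1)\sqrt{|I|}.
\]
\end{theorem}

Dividing by $c$ gives \eqref{eq:original} for the scaled loss $f_t/c$, with $4$ and $20$ in place of $4/(\sqrt2-1)$ and $40$. The comparator's threshold is allowed to move. If it is held fixed, $\gamma_{\mathbf w}$ is the path length of the matrices alone, as in \cite{gkh}.

\section{A Synthetic Example}\label{sec:example}

This section is not used in the proof. It shows that our two conventions about the loss are needed for the theorem to be true.

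Take $n=1$, $\Theta=[0,100]\times[1,2]$, $\psi=\frac12\|\cdot\|_2^2$, $\eta_0=1$, $\rho=2$, $r(M)=|M|$, the hinge loss, and $y_t=-1$. Let $u_t^2=3$ for odd $t$ and $u_t=0$ for even $t$, so that
\[
f_t(M,\mu)=(1+\mu-u_t^2M)_++2M.
\]
Learners of length one start at $\theta^*=(0,1)$. Every other learner starts from the final update of the learner of half its length that has just ended.

An odd round moves a learner with step size $\alpha$ from $\theta^*$ to $(\alpha,1)$. In the next round, every learner, old or new, has $\mu=1$ and has $M$ at most $\sqrt2$ times its own step size, so the update returns it to $\theta^*$. By induction, all learners output $\theta^*$ in odd rounds. Hence no learner ever has smaller loss $f_t$ than $\theta^*$. In rounds $6,10,14,\dots$ the learner of length four has $M=1/2$, and its loss exceeds that of $\theta^*$ by $1$. Note also that $\sum_{J\ni t}\eta_J<4$.

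\paragraph{The weights must see the regularizer.}
The weight update printed in \cite{gkh} uses $\ell_t$ alone, while the proof there treats this as the loss in which the base learners have low regret. The two agree when $\rho=0$. In our example all learners have the same value of $\ell_t$, so weights based on $\ell_t$ never change, whatever $c$ is. The learner of length four is then drawn with probability at least $1/8$, and the expected regret against $\theta^*$ is $\Omega(T)$. The regret measured in $\ell_t$ is also $\Omega(T)$, against $(1,1)$.

\paragraph{The logarithmic term depends on the scale.}
Now use \eqref{eq:weights}, where necessarily $c>200$. Suppose that \eqref{eq:original} held for the unscaled regret against $\theta^*$, with some constant $C$. Since $c\,r_t(J)\le\bar f_t-f_t(\theta^*)$ and $1+x\le e^x$, applying it to the part of $J$ before $t$ gives $w_t(J)\le\eta_J\cdot O(T^{40/c})$, uniformly in $J$ and $t\le T$. The total active weight is therefore $O(T^{1/5})$. The learner of length four has weight at least $1/8$ in its third round. So the expected regret on $[1,T]$ is $\Omega(T^{4/5})$, contradicting \eqref{eq:original}.

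\section{Conclusion and Future Work}\label{sec:conclusion}

The guarantee for COMID-SADL follows from an identity for the weights, a charge for each round, and the telescoping sum of mirror descent. The charging step uses only the additivity of regret and a square root bound on dyadic intervals. It could therefore also shorten the analyses of other algorithms built on these intervals.

\section{Strongly Adaptive Dynamic Regret for General Learners}\label{sec:general}

The following is Theorem~2 of \cite{gkh} with both constants halved. It does not require convexity.

\begin{theorem}\label{thm:general}
Let the $f_t$ be arbitrary losses with values in $[0,1]$, and combine arbitrary interval learners as in Section~\ref{sec:sadl}, with $c=1$. Suppose that $C>0$ and $\mathbf w$ satisfy
\begin{equation}\label{eq:base}
\sum_{t\in J}\big(f_t(\theta_t(J))-f_t(\theta_t)\big)\le C\big(1+\gamma_{\mathbf w}(J)\big)\sqrt{|J|}
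\end{equation}
for all $J\in\mathcal I$ contained in $[1,T]$. Then for every $I=[q,s]\subseteq[1,T]$,
\[
E[R_{\mathbf w}(I)]\le4C\big(1+\gamma_{\mathbf w}(I)\big)\sqrt{|I|}+20\log(s+1)\sqrt{|I|}.
\]
\end{theorem}

\begin{proof}
\emph{The weights.} For each $J\in\mathcal I$ that starts by round $s$, let $v(J)$ be the factor by which its weight has been multiplied up to the end of that round. Telescoping \eqref{eq:weights} gives
\[
v(J)=\prod_{t\in J,\ t\le s}\big(1+\eta_Jr_t(J)\big)=1+\sum_{t\in J,\ t\le s}w_t(J)r_t(J),
\]
and $v(J)>0$ because $|\eta_Jr_t(J)|\le1/2$. By the definition of $\bar f_t$, we have $\sum_{J\ni t}w_t(J)r_t(J)=0$ in each round. So the sum of the $v(J)$ equals their number, which is $\sum_{j\ge0}\lfloor s/2^j\rfloor\le2s$.

Let $J\subseteq I$ be dyadic. From $\log(1+x)\ge x-x^2$ for $x\ge-1/2$ and $\eta_J^2|J|\le1$, we get
\[
\log(2s)\ \ge\ \log v(J)\ \ge\ \eta_J\sum_{t\in J}r_t(J)-1.
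\]
As $1/\eta_J\le2\sqrt{|J|}$, this gives $\sum_{t\in J}r_t(J)\le2\log(2es)\sqrt{|J|}$. Adding \eqref{eq:base},
\begin{equation}\label{eq:block}
E[R_{\mathbf w}(J)]\le A\sqrt{|J|},\qquad\text{where }A=C\big(1+\gamma_{\mathbf w}(I)\big)+2\log(2es).
\end{equation}

\emph{The charges.} For $t\in I$, let $J_t$ be the longest dyadic interval with $t\in J_t\subseteq I$, and let $d_t$ be the distance from $t$ to the nearest integer outside $I$. The dyadic interval of length $2|J_t|$ containing $t$ is not contained in $I$, so $d_t<2|J_t|$.

Dyadic intervals are nested or disjoint, so the distinct $J_t$ partition $I$. Spread the regret of each evenly over its rounds. In increasing order the $d_t$ are $1,1,2,2,\dots$, and the $k$th is at least $k/2$. Hence \eqref{eq:block} gives
\[
E[R_{\mathbf w}(I)]
=\sum_{t\in I}\frac{E[R_{\mathbf w}(J_t)]}{|J_t|}
\le A\sum_{t\in I}\sqrt{\frac2{d_t}}
\le A\sum_{k=1}^{|I|}\frac2{\sqrt k}
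\le4A\sqrt{|I|}.
\]
Finally, $8\log(2es)\le20\log(s+1)$ because $(s+1)^{5/2}\ge4\sqrt2\,s>2es$.
\end{proof}

\section{Dynamic Regret of One COMID Learner}\label{sec:base}

\begin{lemma}\label{lem:comid}
Run \eqref{eq:comid} on an interval $J=[a,b]$ from any point of $\Theta$. For every sequence $\mathbf w$ in $\Theta$,
\[
\sum_{t\in J}\big(f_t(\hat\theta_t)-f_t(\theta_t)\big)\le\frac{D\big(1+\gamma_{\mathbf w}(J)\big)}{\alpha}+\frac{\alpha G^2|J|}{2\sigma}.
\]
\end{lemma}

\begin{proof}
Put $\delta_t=\|\hat\theta_{t+1}-\hat\theta_t\|$ and $\Delta_t=B_\psi(\theta_t,\hat\theta_t)-B_\psi(\theta_t,\hat\theta_{t+1})$. First-order optimality in \eqref{eq:comid} and the definition of $B_\psi$ give
\[
\alpha\big(h_t(\hat\theta_{t+1})-h_t(\theta_t)\big)
\le\big\langle\nabla\psi(\hat\theta_{t+1})-\nabla\psi(\hat\theta_t),\,\theta_t-\hat\theta_{t+1}\big\rangle
=\Delta_t-B_\psi(\hat\theta_{t+1},\hat\theta_t).
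\]
By the convexity of $\ell_t$ and \eqref{eq:constants}, it follows that
\[
f_t(\hat\theta_t)-f_t(\theta_t)
\le h_t(\hat\theta_t)-h_t(\theta_t)
\le G\delta_t+\frac{\Delta_t}{\alpha}-\frac{\sigma\delta_t^2}{2\alpha}
\le\frac{\Delta_t}{\alpha}+\frac{\alpha G^2}{2\sigma}.
\]
Now sum over $J$, using \eqref{eq:constants} once more:
\[
\sum_{t\in J}\Delta_t
\le B_\psi(\theta_a,\hat\theta_a)+\sum_{a\le t<b}\big(B_\psi(\theta_{t+1},\hat\theta_{t+1})-B_\psi(\theta_t,\hat\theta_{t+1})\big)
\le D+D\gamma_{\mathbf w}(J).\qedhere
\]
\end{proof}

\section{COMID-SADL Bound}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:comid} with $\alpha=\eta_0/\sqrt{|J|}$, the losses $f_t/c$ satisfy \eqref{eq:base} with constant $C/c$. Apply Theorem~\ref{thm:general} to these losses and multiply by $c$.
\end{proof}

\end{document}
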